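# Equal Subset Sums at the Pigeonhole Bound: Equivalence with Minkowski's and Dirichlet's Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

If $n$ positive integers add up to less than $2^n-1$, their optimal subset-sums ratio is $1$. Finding two sets that attain it is Papadimitriou's *Equal Sums* problem. We show that this problem is equivalent, under deterministic polynomial-time many-one reductions, to finding the lattice point promised by Minkowski's theorem for the cube. It is also equivalent to finding the simultaneous approximation promised by Dirichlet's theorem. This reverses two reductions of Ban et al. [Inf. Process. Lett. 2019] with no loss in approximation, so either all three problems are PPP-complete or none is. We also study inputs just above the bound. If the total is $2^n-1+\Delta$, the existence of two equal sums can be decided in $\mathrm{poly}(n,\Delta)$ time, but the question is NP-complete for $\Delta\le 2^{n^\epsilon}$, for every fixed $\epsilon>0$.

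## 1 Introduction

This paper is about the following search problem. All numbers are written in binary.

**Equal Sums** Given positive integers $a_1,\dots,a_n$ with $\sum_i a_i<2^n-1$, find disjoint nonempty sets $S_1,S_2\subseteq\{1,\dots,n\}$ with $\sum_{i\in S_1}a_i=\sum_{j\in S_2}a_j$.

We write a solution as a *relation*, that is, a nonzero $x\in\{-1,0,1\}^n$ with $a\cdot x=0$.

Without the bound on the total, deciding whether a relation exists is NP-complete, as shown by Woeginger and Yu [1]. The smallest ratio between two disjoint subset sums has an FPTAS, found by Bazgan et al. [2], simplified by Nanongkai [3], and made faster by Bringmann [4], among others. With the bound on the total, the pigeonhole principle says that this ratio is exactly $1$. The approximation schemes do not find an exact solution in polynomial time, since that may require exponentially small error.

Papadimitriou [5] placed Equal Sums in PPP, the class of search problems that are total by the pigeonhole principle. Whether it is complete for this class is still open. There has been much recent work on its running time and on its dense instances [6, 7, 8, 9, 10]. Two classical applications of the pigeonhole principle give two more problems in PPP.

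**Minkowski** Given a nonsingular $B\in\mathbb Q^{d\times d}$ with $|\det B|<1$, find a nonzero $z\in\mathbb Z^d$ with $\|Bz\|_\infty<1$.

**Dirichlet** Given rationals $\alpha_1,\dots,\alpha_m$ and an integer $N\ge1$, find integers $q,p_1,\dots,p_m$ with $1\le q\le N^m$ and $|q\alpha_j-p_j|<1/N$ for all $j$.

Ban et al. [11] reduced Equal Sums and Dirichlet to Minkowski, and conjectured that Minkowski is PPP-complete (see also [12]). In the other direction, Hoberg et al. [13] showed that an algorithm for finding two very close subset sums gives an algorithm for Minkowski's theorem. Their result covers general symmetric convex bodies, but it enlarges the body by a polynomial factor. An equivalence of the problems above allows no enlargement, because $|\det B|$ may be exponentially close to $1$.

We give reductions that need none. They pass through two further problems.

**Group Equal Sums** Given $G=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_r}$ with $|G|<2^n$, and $g_1,\dots,g_n\in G$, find a nonzero $x\in\{-1,0,1\}^n$ with $\sum_i x_ig_i=0$.

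**Balancing** Given arbitrary positive integers $a_1,\dots,a_n$, find a nonzero $x\in\{-1,0,1\}^n$ with $|a\cdot x|\le(\sum_i a_i)/(2^n-1)$.

A *reduction* is always deterministic, polynomial-time and many-one. It builds one instance, and converts any solution of that instance into a solution of the original.

**Theorem 1.** *Equal Sums, Group Equal Sums, Balancing, Minkowski and Dirichlet all reduce to one another.*

In particular, the conjecture of Ban et al. holds if and only if Equal Sums is PPP-complete. Also, one call to an algorithm for Equal Sums finds a nonzero vector of norm $\|v\|_\infty\le|\det C|^{1/d}$ in any full-rank integer lattice $C\mathbb Z^d$. (Take $B=C/(\lfloor|\det C|^{1/d}\rfloor+1)$.)

The quantity to control is the ratio of holes to pigeons, which we call the *load*. It is $(1+\sum_i a_i)/2^n$ for Equal Sums, $|G|/2^n$ for Group Equal Sums, and $|\det B|$ for Minkowski. Rounding and carrying both create extra holes. The main observation is that giving each auxiliary variable far more bits than it needs makes the relative waste exponentially small. Since the load is almost preserved, we also get an equivalence for instances with room to spare.

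**Theorem 2.** *When restricted to load at most $1/2$, Equal Sums, Group Equal Sums and Minkowski still reduce to one another. They are also equivalent to Group Equal Sums with load at most $1/2$ and $G=\mathbb Z_q^r$, where $q\le128n^4$.*

The last problem asks for a collision in Ajtai's hash function [14], with a worst-case key, a polynomial modulus, and at least one bit of compression.

Finally, we ask what happens when the pigeonhole principle just fails to apply. The *excess* of $a_1,\dots,a_n$ is $\Delta=\sum_i a_i-(2^n-1)$.

**Theorem 3.** *Consider the problem of deciding whether $n$ positive integers with excess $\Delta\ge0$ have a relation.*

*(a) It can be solved deterministically in $\mathrm{poly}(n,\Delta)$ time.*

*(b) For every fixed $\epsilon>0$, it is NP-complete on instances with $\Delta\le2^{n^\epsilon}$.*

Part (b) does not follow from the usual padding. Appending a number larger than the current total at least doubles the excess, so it never lowers the load. We instead build instances whose excess does not depend on $n$.

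Theorems 1 and 2 are proved in Section 2, and Theorem 3 in Section 3. Several ingredients are known.

- Scaling and rounding is the standard step in approximation schemes such as [3].
- Binary multiples of a modulus are used in [10] to turn modular collisions into integer ones.
- Unit entries next to the diagonal of a triangular basis come from the lattice approximation method of Paz and Schnorr [15].
- Passing from a lattice that avoids a cube to a list of integers, by rounding and binary expansion, is also a step in the 2026 disproof of Erdős's conjecture on distinct subset sums (see [16]).
- Theorem 3(a) rests on the observation of Jin and Wu [6] that an instance missing few sums is close to $1,2,4,\dots$.

## 2 Below the Pigeonhole Bound

For a vector, $\|\cdot\|$ is the maximum norm. For a matrix, it is the induced norm, that is, the largest absolute row sum. Floors are taken entrywise, and $e_1,e_2,\dots$ are the unit vectors. We use the theorem of Kannan and Bachem [17] that the Hermite and Smith normal forms of a nonsingular integer matrix, with their unimodular transformations, can be computed in polynomial time.

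We begin with two facts that are used repeatedly.

**Lemma 4.** *(i) For $x\in\{-1,0,1\}^b$, the sum $\sum_{\ell=0}^{b-1}2^\ell x_\ell$ takes exactly the integer values in $(-2^b,2^b)$. It is zero only for $x=0$.*

*(ii) Let $0<\eta\le1$, and let $W$ be a $d\times d$ matrix with $\|W-I\|\le\eta/2$. Then for every $v$,*

$$\frac{\|v\|}{1+\eta}\le\|Wv\|\le(1+\eta)\|v\|,\qquad (1+\eta)^{-d}\le|\det W|\le(1+\eta)^d. \tag{1}$$

*Proof.* For (i), binary expansions and their negatives give all the stated values. A nonzero $x$ gives a nonzero sum because its highest nonzero term outweighs all lower terms.

For (ii), the ratio $\|Wv\|/\|v\|$ for $v\ne0$, and the modulus of each eigenvalue of $W$, lie in $[1-\eta/2,1+\eta/2]$. Moreover, $(1-\eta/2)(1+\eta)\ge1$. □

By (i), an integer variable $c$ with $|c|<2^b$ and coefficient $g$ can be represented by the $b$ items $g,2g,\dots,2^{b-1}g$.

Algorithm 1 reduces Minkowski to Equal Sums. Its parameters $\eta$ and $k$ are chosen in the next two lemmas.

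**Algorithm 1** From Minkowski to Equal Sums

> *Step 1: from a matrix $B$ to a group.*
>
> 1. Let $Q=2^b$ be the least power of two with $Q\ge\max(2,\,2d\|B^{-1}\|/\eta)$.
> 2. Let $C=\lfloor Q(1+\eta)B\rfloor$. Use its Smith normal form to write $G=\mathbb Z^d/C\mathbb Z^d$ as $\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_r}$.
> 3. Let $g_1,\dots,g_n$ be the images in $G$ of $2^\ell e_j$, for $0\le\ell<b$ and $1\le j\le d$.
>
> *Step 2: from a group to integers.*
>
> 4. Write $g_i=(g_{i1},\dots,g_{ir})$ with $1\le g_{ij}\le q_j$.
> 5. Let $R_j=q_j(2^k+n)$ and $P_j=R_1\cdots R_{j-1}$, with $P_1=1$.
> 6. Output $\sum_j g_{ij}P_j$ for $1\le i\le n$, and $2^\ell q_jP_j$ for $0\le\ell<k$ and $1\le j\le r$.

In both lemmas, $\lambda$ is the load of the given instance, and a rational $\lambda'$ with $\lambda<\lambda'\le1$ is part of the input. Hence $\log(1/(\lambda'-\lambda))$ is polynomially bounded in the input length.

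**Lemma 5.** *Minkowski reduces to Group Equal Sums with load less than $\lambda'$.*

*Proof.* Choose a rational $\eta\in(0,1]$ of polynomial length with $(1+\eta)^{2d}\lambda<\lambda'$, and run Step 1. The rounding error $E=C-Q(1+\eta)B$ has $\|E\|\le d$. Therefore

$$C=Q(1+\eta)WB,\qquad\text{where}\quad W=I+\frac{EB^{-1}}{Q(1+\eta)}\quad\text{and}\quad\|W-I\|\le\frac\eta2 .$$

By Eq. (1), $C$ is nonsingular, and the new load is $|\det C|/Q^d\le(1+\eta)^{2d}\lambda<\lambda'$.

By Lemma 4(i), a solution of the group instance gives a nonzero $y\in C\mathbb Z^d$ with $\|y\|<Q$. Write $y=Cz$. Eq. (1) gives $Q\|Bz\|\le\|Cz\|<Q$, so $z$ solves the original instance. □

**Lemma 6.** *Group Equal Sums reduces to Equal Sums with load less than $\lambda'$.*

*Proof.* Choose the least $k\ge1$ with $(1+n2^{-k})^r\lambda<\lambda'$. This $k$ is polynomially bounded. Step 2 outputs $n+rk$ positive integers. The coefficients of $P_j$ in these integers add up to at most

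$$nq_j+(2^k-1)q_j\le R_j-1. \tag{2}$$

So their total is at most $\sum_j(R_j-1)P_j=R_1\cdots R_r-1$, and the new load is at most

$$\frac{|G|(2^k+n)^r}{2^{n+rk}}=(1+n2^{-k})^r\lambda<\lambda'.$$

A relation among the output numbers gives $x\in\{-1,0,1\}^n$ and integers $c_1,\dots,c_r$ with $|c_j|<2^k$ and $(x,c)\ne0$, such that

$$\sum_jE_jP_j=0,\qquad\text{where}\quad E_j=\sum_i g_{ij}x_i+q_jc_j .$$

By Eq. (2), $|E_j|<R_j$. Reducing modulo $R_1$ gives $E_1=0$. Dividing by $R_1$ and repeating gives $E_j=0$ for all $j$. Hence $\sum_i x_ig_i=0$ in $G$. Finally $x\ne0$, since otherwise every $c_j$ would vanish too. □

**Remark** The carries $c_j$ in a solution have absolute value at most $n$, so $O(\log n)$ bits would be enough to store them. The remaining bits serve to keep the load below $1$. For a cyclic group, $k=n+\lceil\log_2n\rceil$ always achieves this. Thus an $O(2^{\gamma n})$-time algorithm for Equal Sums solves its modular version in $2^{2\gamma n}\mathrm{poly}(n)$ time.

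An instance of Dirichlet is a lattice of a special shape: it contains $N$ times each of the first $m$ unit vectors. We next show that every lattice is close to one of this shape.

**Lemma 7.** *Minkowski reduces to Dirichlet.*

*Proof.* Replacing $B$ by $\mathrm{diag}(B,1)$ if necessary, assume $d\ge2$. After a unimodular change of the variable $z$, assume that $B$ is upper triangular. Choose a rational $\eta\in(0,1]$ of polynomial length with $(1+\eta)^{2d}|\det B|<1$. Let

$$A=(1+\eta)B,\qquad m=d-1,\qquad N=\lceil2d\|A\|/\eta\rceil,$$

and define

$$u_j=\lfloor NA^{-1}e_j\rfloor+e_{j+1}\qquad(1\le j\le m).$$

Since $A^{-1}$ is upper triangular, $u_j$ has a $1$ in position $j+1$ and zeros after it. So $e_1,u_1,\dots,u_m$ is a basis of $\mathbb Z^d$. Also, $\|u_j-NA^{-1}e_j\|\le1$.

Let $W$ have columns $Au_1/N,\dots,Au_m/N,e_d$. Every entry of $W-I$ has absolute value at most $\|A\|/N$, so $\|W-I\|\le\eta/2$. By construction, $W^{-1}Au_j=Ne_j$. Define rationals $\alpha_1,\dots,\alpha_m,\theta$ by

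$$W^{-1}Ae_1=(N\alpha_1,\dots,N\alpha_m,\theta).$$

Computing the determinant of $W^{-1}A$ on our basis, and using Eq. (1), we get

$$N^m|\theta|=\frac{|\det A|}{|\det W|}\le(1+\eta)^{2d}|\det B|<1. \tag{3}$$

Let $q,p_1,\dots,p_m$ solve Dirichlet for $\alpha_1,\dots,\alpha_m$ and $N$. The integer vector $z=qe_1-\sum_jp_ju_j$ is nonzero because $q\ne0$, and

$$W^{-1}Az=\bigl(N(q\alpha_1-p_1),\dots,N(q\alpha_m-p_m),\,q\theta\bigr).$$

This vector has norm less than $1$, by Eq. (3) and the choice of $q$ and the $p_j$. Hence Eq. (1) gives $\|Bz\|=\|Az\|/(1+\eta)\le\|W^{-1}Az\|<1$. □

The next lemma closes the cycle. For Equal Sums and Dirichlet, such reductions are due to Ban et al. [11]. We give a proof because we need the value of the load.

**Lemma 8.** *Balancing and Dirichlet reduce to Minkowski. Equal Sums reduces to Minkowski with the same load.*

*Proof.* Let $\sigma=\sum_ia_i$. For an integer $\tau\ge1$, let $B(a,\tau)$ be the matrix of the linear map

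$$(x,c)\longmapsto\Bigl(\frac{x_1}2,\dots,\frac{x_n}2,\frac{a\cdot x-(\sigma+\tau)c}{\tau}\Bigr). \tag{4}$$

Then $|\det B(a,\tau)|=(\sigma+\tau)/(\tau2^n)$. An integer point $(x,c)$ has an image of norm less than $1$ exactly when $x\in\{-1,0,1\}^n$, $c=0$ and $|a\cdot x|<\tau$. (Here $c=0$ is forced by $|a\cdot x|\le\sigma$.)

For Balancing, take $\tau=\lfloor\sigma/(2^n-1)\rfloor+1$, which makes the load less than $1$. For Equal Sums this value is $\tau=1$, and the load is unchanged.

For Dirichlet, use the linear forms $q/(N^m+1)$ and $N(q\alpha_j-p_j)$ for $1\le j\le m$. The load is $N^m/(N^m+1)$. A solution has $|q|\le N^m$. It also has $q\ne0$, since $q=0$ forces every $p_j=0$. Negating it if necessary makes $q$ positive. □

*Proof of Theorem 1.* Lemmas 5 and 6, with $\lambda'=1$, reduce Minkowski to Group Equal Sums, and the latter to Equal Sums. Equal Sums is a special case of Balancing, which reduces to Minkowski by Lemma 8. Lemmas 7 and 8 add Dirichlet. □

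For Theorem 2 we need one more reduction.

**Lemma 9.** *Equal Sums with load at most $1/4$ reduces to Group Equal Sums with load at most $1/2$, with $m$ elements in a group $\mathbb Z_q^r$, where $q\le128m^4$.*

*Proof.* Suppose the instance has $n_0$ numbers. Let $b$ be the least positive integer with $\beta:=2^b\ge4(n_0+b)^2$.

Doubling all numbers and appending the number $1$ preserves the load. By parity, it creates no new relation. Repeating this fewer than $b$ times, we may assume that there are $n=rb$ numbers. Then $4(n+1)^2\le\beta\le32n^2$, where the upper bound uses the minimality of $b$ and $n_0,b\le n$.

Write $a_i=\sum_{j=1}^ra_{ij}\beta^{j-1}$ with $0\le a_{ij}<\beta$. Introduce integer variables with $|c_j|<\beta$ for $1\le j<r$ and $|c_r|<4\beta$, and put $c_0=0$. Define

$$E_j=\sum_ia_{ij}x_i+c_{j-1}-\beta c_j\quad(j<r),\qquad E_r=\sum_ia_{ir}x_i+c_{r-1}-\frac\beta4c_r .$$

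For $x\in\{-1,0,1\}^n$, each $|E_j|$ is less than $q:=\beta^2+(n+1)\beta$.

Expand the $c_j$ by Lemma 4(i). The congruences $E_j\equiv0\pmod q$ then form an instance over $\mathbb Z_q^r$ with $m=2n+2$ elements. We have $q\le2\beta^2\le128m^4$, and the load is

$$\frac{q^r}{2^{2n+2}}=\frac14\Bigl(1+\frac{n+1}\beta\Bigr)^r\le\frac{e^{1/4}}4<\frac12 .$$

In a solution, every $E_j$ is zero as an integer. Therefore $0=\sum_j\beta^{j-1}E_j=a\cdot x-2^{n-2}c_r$. Since $|a\cdot x|<2^{n-2}$, it follows that $a\cdot x=0$. If $x$ were zero, then $c_1,\dots,c_r$ would vanish in turn, so the whole solution would be zero. Hence $x$ is a relation. □

*Proof of Theorem 2.* Replacing $B$ by $\mathrm{diag}(B,B,B)$ cubes the load, and any nonzero block of a solution solves the original instance.

Start with Minkowski with load at most $1/2$. Cubing gives load at most $1/8$. Lemma 5 with $\lambda'=1/6$ and Lemma 6 with $\lambda'=1/4$ then give an instance of Equal Sums with load below $1/4$. Lemma 9 turns it into an instance over $\mathbb Z_q^r$ of the required form. So Minkowski with load at most $1/2$ reduces to each of the other three problems.

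Conversely, Equal Sums is handled by Lemma 8. For a group instance with load at most $1/2$, apply Lemma 6 with $\lambda'=3/4$, then Lemma 8, and then cube. The resulting load is less than $27/64<1/2$. □

## 3 Above the Pigeonhole Bound

We prove Theorem 3(a) with Algorithm 2.

**Algorithm 2** Decide whether a relation exists, given excess $\Delta\ge0$

> 1. Sort the numbers so that $a_1\le\dots\le a_n$.
> 2. **if** $a_i>2^{i-1}+\Delta$ for some $i$ **then return** yes.
> 3. Let $T_n=\emptyset$.
> 4. **for** $j=n,\dots,1$, let $T_{j-1}$ consist of the elements of $(T_j+\{-a_j,0,a_j\})\cup\{-a_j,a_j\}$ that have absolute value at most $a_1+\dots+a_{j-1}$.
> 5. **return** yes if and only if $0\in T_0$.

*Proof of Theorem 3(a).* Suppose that the test in line 2 succeeds for $i$. A subset with sum less than $a_i$ uses only the first $i-1$ numbers. So more than $\Delta$ of the values $0,\dots,a_i-1$ are not subset sums. There are $2^n+\Delta$ possible values in all, so fewer than $2^n$ are attained, and a relation exists.

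Otherwise, the numbers $\delta_i=a_i-2^{i-1}$ satisfy $\delta_i\le\Delta$ and $\sum_i\delta_i=\Delta\ge0$. Hence $\sum_i|\delta_i|\le H:=2n\Delta$.

By downward induction, $T_j$ is the set of sums $\sum_{i>j}x_ia_i$ that have $(x_{j+1},\dots,x_n)\ne0$ and absolute value at most $a_1+\dots+a_j$. No value is lost along the way, because a sum within the bound for $T_{j-1}$ is within the bound for $T_j$ once the term $x_ja_j$ is removed. So line 5 is correct.

Each element of $T_j$ has the form $2^jc+\rho$, with integers $c,\rho$ and $|\rho|\le H$. Its absolute value is at most $2^j+H$, so $|c|\le2H+1$. Thus $|T_j|\le(4H+3)(2H+1)$, which gives the time bound. □

For Theorem 3(b) we reduce from Subset Sum. We are given positive integers $s_1,\dots,s_m$ with total $S$, and a target $0\le t\le S$. The question is whether

$$D(z)=\sum_{i=1}^ms_iz_i-t$$

vanishes at some $z\in\{0,1\}^m$.

The construction has three steps. We first encode the question by a triangular system and one inequality. The triangular system then gives $L$ numbers whose subset sums hit each residue modulo $2^L$ exactly once, so that no holes are wasted. Last, a run of powers of two enforces the inequality.

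Let $\beta=2^b$ be the least power of two with $\beta\ge2S+3$, and let $h=m+2$. For $z\in\mathbb R^h$, with the convention $z_0=0$, define $y(z)\in\mathbb R^h$ by

$$\begin{aligned}
y_j&=\beta z_j-(\beta/2+z_{j-1})\qquad(1\le j\le m),\\
y_{m+1}&=\beta z_{m+1}-(z_m+2D(z)+1),\\
y_{m+2}&=\beta z_{m+2}-(z_{m+1}-2D(z)).
\end{aligned} \tag{5}$$

Call $z$ *feasible* if $z\in\mathbb Z^h$ and $\|y(z)\|<\beta$. Let $f=e_{m+1}+e_{m+2}$.

**Lemma 10.** *Every feasible $z$ has $f\cdot z\le2$. Equality holds for some feasible $z$ if and only if the Subset Sum instance has a solution.*

*Proof.* By induction on $j$, the first $m$ constraints hold exactly when $z_1,\dots,z_m\in\{0,1\}$. Then $|D(z)|\le S$, so the bracket in $y_{m+1}$ has absolute value less than $\beta$. This forces $|z_{m+1}|\le1$, and the same argument then forces $|z_{m+2}|\le1$.

In each of the last two rows, the value $1$ is allowed exactly when the bracket is positive. For $z_{m+1}=1$, this means $D(z)\ge0$. Given $z_{m+1}=1$, the condition for $z_{m+2}=1$ is $D(z)\le0$. □

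Write $y(z)=Mz-c$. The vector $c$ is integral, and $M$ is a lower triangular integer matrix with diagonal entries $\beta$. So $\det M=2^L$, where $L=bh$. Define the integer vector $w$ by

$$w^{\mathsf T}=f^{\mathsf T}\operatorname{adj}(M),\qquad\text{so that}\qquad w\cdot Mz=2^L\,f\cdot z\quad\text{for all }z. \tag{6}$$

**Lemma 11.** *(i) For $y\in\mathbb Z^h$, we have $w\cdot y\equiv0\pmod{2^L}$ if and only if $y\in M\mathbb Z^h$.*

*(ii) The only such $y$ with $\|y\|<\beta$ is $y=0$.*

*(iii) The integer $\gamma=2^L-w\cdot c$ is positive.*

*Proof.* (i) By Eq. (5), the entries of $M$ just below the diagonal are odd, and all other entries are even. Delete the first row and the $j$-th column of $M$. Modulo $2$, the result is the identity if $j=h$, and it has a zero column otherwise. Since $f_h=1$, the entry $w_1$ is odd.

It follows that $y\mapsto w\cdot y$ maps $\mathbb Z^h$ onto $\mathbb Z_{2^L}$, so its kernel has index $2^L$. By Eq. (6), the kernel contains $M\mathbb Z^h$, which has the same index. The two are therefore equal.

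(ii) If $z_j$ is the first nonzero entry of $z\in\mathbb Z^h$, then $(Mz)_j=\beta z_j$.

(iii) Let $z^*=M^{-1}c$ be the real solution of $y(z)=0$. By Eq. (5), $z_1^*,\dots,z_m^*\in(0,1)$, and hence $|z^*_{m+1}|<1$. Adding the last two rows gives

$$\beta\,f\cdot z^*=z_m^*+1+z_{m+1}^*<3<\beta .$$

So $w\cdot c=2^Lf\cdot z^*<2^L$. □

*Proof of Theorem 3(b).* Membership in NP is clear. For any $n\ge L+2$, take the following $n$ numbers:

- the $L$ *low* numbers $2^\ell|w_j|$, for $0\le\ell<b$ and $1\le j\le h$;
- the $n-1-L$ powers $2^L,2^{L+1},\dots,2^{n-2}$;
- the *last* number $2^{n-1}+\gamma$.

They are positive by Lemma 11(ii), applied to $y=e_j$, and Lemma 11(iii).

Let $K=2^{n-1-L}$. By Lemma 4(i), the numbers have a relation if and only if there is a nonzero integer triple $(y,k,x)$ with $\|y\|<\beta$, $|k|<K$, $|x|\le1$ and

$$w\cdot y+2^Lk=x\,(2^{n-1}+\gamma). \tag{7}$$

If $x=0$, Lemma 11(ii) gives $y=0$, and then $k=0$. So by symmetry we may take $x=1$. Eq. (7) becomes

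$$w\cdot(y+c)=2^L(1+K-k).$$

By Lemma 11(i) and Eq. (6), this holds exactly when $y=y(z)$ for an integer vector $z$ with $f\cdot z=1+K-k$.

Since $k\le K-1$, a relation gives a feasible $z$ with $f\cdot z\ge2$. Conversely, a feasible $z$ with $f\cdot z=2$ gives a relation with $k=K-1$. By Lemma 10, a relation exists if and only if the Subset Sum instance has a solution.

It remains to compute the excess. Let $U$ be the total of the low numbers. They have distinct subset sums by Lemmas 4(i) and 11(ii), so $U\ge2^L-1$. Hence

$$\Delta=U+(2^{n-1}-2^L)+(2^{n-1}+\gamma)-(2^n-1)=U-(2^L-1)+\gamma>0 .$$

This number does not depend on $n$. It is computed in polynomial time, so it has polynomially many bits. Taking $n=\max(L+2,\lceil(\log_2\Delta)^{1/\epsilon}\rceil)$ completes the reduction. □

**Remark** As in the restricted problem of [3], every solution of these instances must use a prescribed number, here the last one. In our case the numbers themselves enforce the restriction.

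The theorem has a geometric consequence. A lattice has no nonzero point in $(-1,1)^d$ exactly when the unit cubes centered at its points form a packing. For determinant $1$, Hajós's theorem [18] says that this happens exactly when the lattice has, after a permutation of the coordinates, a triangular basis with unit diagonal. Unless P = NP, no efficiently testable characterization extends even to packings whose density is exponentially close to $1$.

**Corollary 12.** *Consider deciding, for $B\in\mathbb Q^{d\times d}$, whether $\|Bz\|<1$ for some nonzero $z\in\mathbb Z^d$. This problem is in P when $|\det B|=1$. For every fixed $0<\epsilon<1$, it is NP-complete when $1\le|\det B|\le1+2^{d^\epsilon-d}$.*

*Proof.* Let $|\det B|=1$, and look for a coordinate whose set of values on the lattice is exactly $\mathbb Z$. If there is none, Hajós's theorem says that the answer is yes. If there is one, it vanishes on every lattice vector of norm less than $1$. We then recurse on the sublattice where it vanishes, which has dimension $d-1$ and determinant $1$. In dimension $0$ the answer is no. Each sublattice can be computed directly from $B$ in polynomial time.

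For the second claim, a witness satisfies $\|z\|<\|B^{-1}\|$, so the problem is in NP. For hardness, take the instances of Theorem 3(b) with $\epsilon/2$ in place of $\epsilon$ and with $n$ sufficiently large. Form the matrix $B(a,1)$ of Eq. (4). It has dimension $d=n+1$, its determinant has absolute value $1+\Delta/2^n\le1+2^{d^\epsilon-d}$, and its nonzero lattice vectors of norm less than $1$ correspond exactly to the relations of $a$. □

## 4 Conclusion

Below the pigeonhole bound, finding two sets of ratio $1$ is exactly as hard as making Minkowski's theorem for the cube, or Dirichlet's theorem, constructive. Above the bound, deciding whether the ratio is $1$ is easy for polynomial excess and NP-complete for excess up to $2^{n^\epsilon}$.

We have not settled whether Equal Sums is PPP-complete. Theorem 1 shows that a hardness proof may work with arbitrary lattices, while an algorithm need only handle one equation with coefficients in $\{-1,0,1\}$. We also do not know whether the problems of Theorem 1 reduce to those of Theorem 2. Block-diagonal copies give such a reduction when the load is at most $1-1/\mathrm{poly}(n)$, but not when it is exponentially close to $1$.
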